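# Sever: The Exact Decoding Cost of Hiding Generic Finite-Mode Gaussian Targets from List Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoy (Segalini et al., 2026) protects outsourced regression targets by rotating them secretly and removing their radius. Its ideal analysis guarantees a reconstruction error of at least the target variance, at a small decoding cost. That guarantee scores a single guess, and for centered Gaussian targets a secret sign already meets it. We let the provider submit a list of decoders and determine what keyed, record-wise encoders can then achieve.

We assume stationary Gaussian targets whose lagged covariances are a finite sum of non-resonant exponential modes. The provider has unlimited time-ordered encodings, but no knowledge linking the shared inputs to the targets. We prove three results:

*(i)* an upper bound on the privacy of every such encoder, however nonlinear or randomized;

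*(ii)* a matching construction, Sever, when the mode expansion holds from lag one, as it does for disjoint windows. The optimal error against long lists is then the decoding cost plus an explicit step function, capped at the target variance;

*(iii)* the exact cost at which full privacy against two or more guesses becomes approachable, for windows of a non-resonant autoregression at any stride, provided its order is below the window length.

## 1 Introduction

Consider a data owner that cuts a confidential time series into windows, encodes every window with the same secret key, and hands the results to a provider for training. The owner wants to decode accurately while the provider cannot. Segalini et al. [1] propose Decoy for this task. Their strongest theorem gives the provider a worst-case error of at least $\operatorname{Var}(Y)$, the error of guessing the mean. For $T$-dimensional Gaussian targets, the owner loses only about a fraction $1/(2T)$ of that variance.

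However, releasing $\pm Y$ with one secret sign gives the same bound at no cost, although two guesses recover everything. The experiments in [1] use a stricter score, the better of a reconstruction and its reflection. We adopt this score and extend it to lists of $N$ guesses.

Dependence between records then becomes decisive. Decoy makes each record rotationally symmetric, but consecutive windows remain correlated even when they share no samples. Each exponential mode of this correlation links one direction of an earlier record to one direction of a later record. We show that an encoder must either erase one of these directions entirely or expose the owner's best estimates of both.

Under the Gaussian finite-mode model of Section 3.1, our **contributions** are:

- **A limit on every encoder.** At decoding cost $\delta$, long lists bring the provider's error down to at most $\delta+H(\delta)$, for an explicit step function $H$. Below an explicit cost $\delta^*$, two guesses beat the mean by a margin that no key reduces (Theorem 2).
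- **An optimal encoding.** For separated records, such as disjoint windows, Sever approaches this limit at every cost (Theorem 5).
- **A sharp threshold under overlap.** For non-resonant autoregressions of order $p<T$, cost $\delta^*$ is necessary and sufficient for approaching full privacy at every stride (Theorem 6).
- **Consequences for Decoy.** On disjoint 32-step windows of a first-order autoregression with correlation $0.95$, two guesses reduce Decoy's error to about 45% of the variance. No encoder with the same cost keeps more than 46% against long lists (Section 6).

## 2 Related Work

We group earlier work by whether it bounds reconstruction, studies secret keys, or recovers latent variables.

**Reconstruction bounds.** Maeng et al. [2] and Hwang et al. [3] bound the error of an adversary that knows the encoder, so their bounds apply to the owner too. Carlini et al. [4] rule out indistinguishability for useful instance encodings, and Xiao et al. [5] prove possibility and impossibility results for keyed ones. Ye et al. [6] hide the initial state of a Markov chain by redacting a few samples. *These works do not determine how much a reused key can add to the decoding error on dependent records.*

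**Secrecy with a short key.** Shannon's ideal systems remove a source's redundancy before applying a simple cipher [7], and Sever follows this principle. Schieler and Cuff [8] observe that one key bit can maximize single-guess distortion, and we use their remedy of scoring a list. *Our encoder sees one record at a time, so removing redundancy has a price, which we compute.*

**Recovery from temporal dependence.** Lagged correlations separate linear [9] and nonlinear [10] mixtures. Han et al. [11] and Klindt et al. [12] use Hermite expansions to recover Gaussian latent vectors that the observations retain exactly or approximately. The closest precedent for our Lemma 1 is due to Webber et al. [13], who show that long-lag spectral estimates for reversible chains converge to orthogonalized projections of eigenfunctions. Our construction also borrows the split of a vector series into dynamic and white parts [14], and radius-dependent rotations [15]. *Our contribution is the optimization over all encoders, including lossy ones designed to defeat such recovery.*

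## 3 Risk of Leakage Across Records

### 3.1 Setting and Threat Model

Let $Y_t\in\mathbb R^T$, $t\in\mathbb Z$, be the targets after centering and reshaping. We measure errors on this scale. We take $(Y_t)$ to be a stationary centered Gaussian sequence with marginal covariance $\Sigma\succ0$, and write
$$V_t=\Sigma^{-1/2}Y_t,\qquad \operatorname{Var}(Y)=\operatorname{tr}\Sigma .$$

A *scheme* draws a key $K$ once and releases $Z_t=\mathcal E(K,Y_t,\xi_t)\in\mathbb R^k$. The noise $(\xi_t)$ is i.i.d., and the key, noise and targets are independent. The measurable encoder, the key space and $k$ are arbitrary. The scheme has *decoding cost* at most $\delta$ if some decoder satisfies
$$\mathbb E\big[\|Y_t-\mathcal D(K,Z_t)\|^2\mid K\big]\le\delta\quad\text{for every key}.$$

**Definition 1 (List attack).** An $N$-list attack knows the scheme and the law of $(Y_t)$. It observes $Z_1,Z_2,\dots$ in order and outputs, possibly at random, decoders $f_1,\dots,f_N:\mathbb R^k\to\mathbb R^T$. Its error is
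$$\mathbb E\min_{j\le N}\ \mathbb E\big[\|Y-f_j(Z)\|^2\mid K,f_1,\dots,f_N\big],$$
where $(Y,Z)$ is a fresh record encoded with the same key.

Let $\Pi_N(\delta)$ be the supremum, over schemes of cost at most $\delta$, of the infimum of this error over attacks. It is nonincreasing in $N$, and we write $\Pi(\delta)=\lim_N\Pi_N(\delta)$. The zero decoder shows that $\Pi_N(\delta)\le\operatorname{Var}(Y)$. We call equality *full privacy*.

Our attacks ignore the shared inputs. Our guarantees, like those of [1], do not cover a provider that knows the joint law of inputs and targets.

**Assumption 1 (Finitely many modes).** There are $\ell_0\ge1$, complex numbers $\lambda_1,\dots,\lambda_p$ with $0<|\lambda_i|<1$, and nonzero $a_i,b_i\in\mathbb C^T$ such that:

(a) $R_\ell:=\mathbb E[V_0V_\ell^\top]=\sum_{i=1}^p\lambda_i^\ell\,a_ib_i^\top$ for all $\ell\ge\ell_0$.

(b) *Non-resonance:* the $\lambda_i$ are distinct, and none is a product of two or more of them, with repetition allowed.

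We call the records *separated* if $\ell_0=1$. Since $R_\ell$ is real, non-real modes come in conjugate pairs.

The main example is the windows $Y_t=(y_{st},\dots,y_{st+T-1})$, at stride $s$, of a series with autocovariance $\sum_i w_i\theta_i^{\,j}$ at lags $j\ge1$. Stationary autoregressions with distinct nonzero poles $\theta_i$ have this form, with or without added white noise. With $q(x)=(1,x,\dots,x^{T-1})^\top$, condition (a) holds whenever $s\ell\ge T$, with
$$\lambda_i=\theta_i^s,\qquad a_i=w_i\Sigma^{-1/2}q(1/\theta_i),\qquad b_i=\Sigma^{-1/2}q(\theta_i).\tag{1}$$
Disjoint windows ($s\ge T$) are therefore separated. Condition (b) excludes only a null set of poles.

For a subspace $A\subseteq\mathbb R^T$ with orthogonal projection $P_A$, let $v(A)=\operatorname{tr}(\Sigma P_A)$. This is the target variance explained by $P_AV$. The *span* of complex vectors will mean the real span of their real and imaginary parts.

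**Definition 2 (Cut).** A cut either keeps mode $i$ or cuts it with one of $a_i,b_i$, for each $i$. Let $U$ be the span of the cutting vectors. Let $W$ be the span of $U$ and both vectors of every kept mode. The cut is *complete* if it keeps no mode. Define
$$H(\delta)=\max_{\text{cuts with }v(U)\le\delta}v(W^\perp),\qquad \delta^*=\min_{\text{complete cuts}}v(U).$$

### 3.2 Reconstruction from Lagged Correlations

Fix a key, and condition on it throughout Sections 3.2 and 3.3. The owner's best estimate of $V$ is $\mu(Z)=\mathbb E[V\mid Z]$. Its covariance $G=\mathbb E[\mu\mu^\top]$ satisfies
$$0\preceq G\preceq I,\qquad \operatorname{tr}\big(\Sigma(I-G)\big)=\mathbb E\|Y-\Sigma^{1/2}\mu\|^2\le\delta.\tag{2}$$

A nonlinear encoder creates additional correlations, but they decay at products of the rates $\lambda_i$. The provider can therefore isolate each original mode.

**Lemma 1 (Modes survive encoding).** Under Assumption 1, the encoded sequence almost surely determines, for every $i$, the bilinear form
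$$c_i(f,g)=\mathbb E\big[f(Z)\,a_i^\top\mu(Z)\big]\cdot\mathbb E\big[g(Z)\,b_i^\top\mu(Z)\big]$$
on square-integrable functions of $Z$.

*Proof.* A stationary Gaussian sequence whose covariances tend to zero is mixing. Hence $(Z_t)$ is stationary and ergodic, and one realization almost surely determines the law of every pair $(Z_0,Z_\ell)$.

Put $F(x)=\mathbb E[f(Z)\mid V=x]$ and $F'(x)=\mathbb E[g(Z)\mid V=x]$. Let $F_m\in(\mathbb R^T)^{\otimes m}$ be the Hermite coefficient tensors of $F$, normalized so that $\sum_m\|F_m\|^2=\mathbb E F(V)^2$. In particular, $F_1=\mathbb E[F(V)V]=\mathbb E[f(Z)\mu(Z)]$. Define $F'_m$ likewise. For $\ell\ge1$, independence of $\xi_0,\xi_\ell$ and Mehler's formula [16] give
$$\mathbb E[f(Z_0)g(Z_\ell)]=\mathbb E[F(V_0)F'(V_\ell)]=\sum_{m\ge0}\langle F_m,R_\ell^{\otimes m}F'_m\rangle .$$

Let $\rho=\max_i|\lambda_i|$, and choose $m_0$ with $\rho^{m_0+1}<\min_i|\lambda_i|$. Since $\|R_\ell\|\le1$ and $\|R_\ell\|=O(\rho^\ell)$, the terms with $m>m_0$ sum to $O(\rho^{(m_0+1)\ell})$.

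For $\ell\ge\ell_0$, the other terms form a finite combination of sequences $\nu^\ell$, where $\nu$ is a product of at most $m_0$ rates. By (b), the value $\nu=\lambda_i$ arises only from $m=1$. Its coefficient is $(F_1^\top a_i)(b_i^\top F'_1)=c_i(f,g)$.

The known series $\Phi(x)=\sum_{\ell\ge\ell_0}\mathbb E[f(Z_0)g(Z_\ell)]x^\ell$ thus continues meromorphically to $|x|<\rho^{-m_0-1}$, and
$$c_i(f,g)=\lim_{x\to1/\lambda_i}(1-\lambda_ix)\Phi(x).\qquad\blacksquare$$

The form $c_i$ has squared norm $(a_i^*Ga_i)(b_i^*Gb_i)$. Call mode $i$ *exposed* if this is positive. The provider then knows both $a_i^\top\mu$ and $b_i^\top\mu$ up to complex scalars, because a nonzero rank-one form determines its factors. Otherwise $Ga_i=0$ or $Gb_i=0$.

### 3.3 Limits on Every Encoder

Every encoder therefore induces a cut. The owner pays for $U$, the provider learns to decode $W$, and the key protects at most $W^\perp$.

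**Theorem 2 (Upper bound on privacy).** Under Assumption 1:

(a) $\Pi_N(\delta)\le\delta+H(\delta)+9\operatorname{Var}(Y)\,N^{-1/(pT)}$ for all $N$ and $\delta$.

(b) $\Pi_2(\delta)<\operatorname{Var}(Y)$ whenever $\delta<\delta^*$.

*Proof.* (a) Keep the exposed modes, and cut each other mode with a vector annihilated by $G$. Then $U\subseteq\ker G$, so $G\preceq I-P_U$, and (2) gives $v(U)\le\delta$.

By Lemma 1, the provider knows the function space
$$\mathcal L=\{w^\top\mu:w\in W\},$$
because vectors in $U$ contribute the zero function. Conjugate pairing gives $\dim\mathcal L\le2p$.

The decoder $\Sigma^{1/2}P_W\mu$ has all its coordinates in $\mathcal L$. Since $V-\mu$ is orthogonal to functions of $Z$, its error is
$$\mathbb E\|Y-\Sigma^{1/2}\mu\|^2+\operatorname{tr}(\Sigma P_{W^\perp}GP_{W^\perp})\le\delta+v(W^\perp)\le\delta+H(\delta).$$

Let $f^*$ be the $L^2$ projection of $Y$ onto the decoders with coordinates in $\mathcal L$. Its error is no larger, and $\|f^*\|^2\le\operatorname{Var}(Y)$. Any other decoder $f$ in this space has additional error exactly $\|f-f^*\|^2$.

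The space has dimension at most $2pT$. For $\varepsilon\le1$, its ball of radius $\sqrt{\operatorname{Var}(Y)}$ has an $\varepsilon\sqrt{\operatorname{Var}(Y)}$-net of size at most $(3/\varepsilon)^{2pT}$. The provider lists this net with $\varepsilon=3N^{-1/(2pT)}$. If that value exceeds one, the zero decoder meets the bound.

(b) The function $G\mapsto\max_i(a_i^*Ga_i)(b_i^*Gb_i)$ is continuous on the compact set defined by (2). A zero would give a complete cut with $v(U)\le\delta<\delta^*$, so the function has a positive minimum $\gamma$.

The provider selects the form $c_i$ of largest norm. Then $u=a_i^\top\mu$ has $L^2$ norm at least $\gamma'=\sqrt\gamma/\max_j\|b_j\|$. The provider takes a unit-norm multiple of $u$ and randomizes its phase, obtaining $\tilde u=e^{\mathrm i\varphi}u/\|u\|$ with $\varphi$ uniform. With $w=\Sigma^{-1/2}\bar a_i$, it lists the two decoders $\pm\tau\operatorname{Re}(w\tilde u)$.

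We have $\mathbb E[Y^\top w\,\tilde u]=\mathbb E[\bar u\tilde u]=e^{\mathrm i\varphi}\|u\|$. The better sign therefore has error at most
$$\operatorname{Var}(Y)-2\tau\gamma'|\cos\varphi|+\tau^2C_0,\qquad C_0=\max_j\|\Sigma^{-1/2}a_j\|^2 .$$
Since $\mathbb E|\cos\varphi|\ge1/2$, taking $\tau=\gamma'/(2C_0)$ improves on $\operatorname{Var}(Y)$ by at least $\gamma'^2/(4C_0)$. This margin depends on neither the scheme nor the key. $\blacksquare$

## 4 Sever

Sever starts from a cut and a cost $\delta$ with $v(U)\le\delta\le v(W)$. Let $S=W\cap U^\perp$ and $d=\dim W^\perp$. The owner whitens each target and treats its three orthogonal components differently.

**Discarding.** The owner drops $P_UV_t$.

**Noisy release.** Choose $\beta\in[0,1]$ with $v(U)+(1-\beta)v(S)=\delta$. The owner releases the open part
$$o_t=\sqrt\beta\,P_SV_t+\sqrt{1-\beta}\,\xi_t,$$
where $\xi_t$ is standard Gaussian in $S$.

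**Secret shell rotation.** Let $h_t\in\mathbb R^d$ be the coordinates of $P_{W^\perp}V_t$ in an orthonormal basis. Split $\mathbb R^d$ into $M$ concentric shells, each contributing $d/M$ to $\mathbb E\|h_t\|^2$. Let $m(h)$ index the shell containing $h$. The key consists of independent uniform matrices $Q_1,\dots,Q_M\in O(d)$, and
$$Z_t=\big(o_t,\ Q_{m(h_t)}h_t\big).$$
For $M=1$, this stage is Decoy's distance-preserving rotation.

**Proposition 3 (Cost and key independence).** Suppose Assumption 1(a) holds with separated records. Then Sever has cost $\delta$, and
$$\mathbb E\|Y_t-\mathbb E[Y_t\mid o_t]\|^2=\delta+v(W^\perp).$$
The $h_t$ are i.i.d. and independent of the sequence $(o_t)$. The whole encoded sequence is independent of the key.

*Proof.* Rotations preserve shells, so the owner recovers $h_t$. It outputs $\Sigma^{1/2}(\sqrt\beta\,o_t+P_{W^\perp}V_t)$. The whitened error has covariance $P_U+(1-\beta)P_S$, so the cost is $\delta$. Since $\mathbb E[V_t\mid o_t]=\sqrt\beta\,o_t$, decoding from $o_t$ alone adds $P_{W^\perp}$ to this covariance.

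Take $x\in W^\perp$ and $x'\in U^\perp$. If mode $i$ is kept or cut with $a_i$, then $x^\top a_i=0$. If it is cut with $b_i$, then $b_i^\top x'=0$. Hence $x^\top R_\ell x'=0$ for every $\ell\ge1$, and symmetrically $x'^\top R_\ell x=0$.

Both $W^\perp$ and $S$ lie in $U^\perp$, and they are orthogonal to each other. Joint Gaussianity gives the stated independence of the $h_t$. Finally, each map $h\mapsto Q_{m(h)}h$ preserves $\mathcal N(0,I_d)$, so every key gives the encoded sequence the same law. $\blacksquare$

## 5 Privacy Analysis

We first show that a short list cannot guess an independent shell key well enough to gain much. We then apply this to separated records and to overlapping windows.

### 5.1 Reconstruction Error against Lists

**Lemma 4 (List bound).** Let $\mathbf Y,\mathbf o,h_1,\dots,h_r$ be jointly centered Gaussian, with $\operatorname{Cov}(\mathbf Y)\preceq\Lambda I$. Suppose the $h_u$ are i.i.d. $\mathcal N(0,I_d)$ and independent of $\mathbf o$. Let $z_u=Q_{m(h_u)}h_u$ for an independent shell key. Any $N$ estimates $\widehat{\mathbf Y}_j$ computed from $\mathbf o$, the $z_u$, and independent randomness satisfy
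$$\mathbb E\min_j\|\mathbf Y-\widehat{\mathbf Y}_j\|^2\ge\mathbb E\|\mathbf Y-\mathbb E[\mathbf Y\mid\mathbf o]\|^2-2\Lambda(1+\ln N)\Big(1+\frac{3r}{dM}+3\sqrt{3r}\Big).$$

*Proof.* By Gaussian regression,
$$\Delta:=\mathbf Y-\mathbb E[\mathbf Y\mid\mathbf o]=C\mathbf h+e,$$
where $\mathbf h$ stacks the $h_u$ and $e$ is Gaussian and independent of $(\mathbf o,\mathbf h)$. Both $CC^\top$ and $\operatorname{Cov}(e)$ are at most $\Lambda I$. Shell rotations preserve the Gaussian law, so $(z_u)$, the key, $\mathbf o$ and $e$ are mutually independent.

Condition on everything the provider sees, including its randomness. For a fixed vector $x$, write $C^\top x=(g_1,\dots,g_r)$. Since $h_u=Q_{m(z_u)}^\top z_u$,
$$\langle x,C\mathbf h\rangle=\sum_{m=1}^M\langle Q_m,A_m\rangle,\qquad A_m=\sum_{u:\,m(z_u)=m}z_ug_u^\top .$$
Let $B_m=\sum_{u:\,m(z_u)=m}z_uz_u^\top$ and $\kappa=\max_m\|B_m\|$. Then
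$$\sum_m\|A_m\|_F^2\le\kappa\sum_u\|g_u\|^2\le\kappa\Lambda\|x\|^2 .$$
Appendix A shows that $\mathbb Ee^{\langle Q,A\rangle}\le e^{3\|A\|_F^2/(2d)}$ for uniform $Q\in O(d)$. Hence, conditionally,
$$\mathbb Ee^{\langle x,\Delta\rangle}\le e^{\sigma^2\|x\|^2/2},\qquad\sigma^2=\Lambda(1+3\kappa/d).$$

Write $\widehat{\mathbf Y}_j-\mathbb E[\mathbf Y\mid\mathbf o]$ as a nonnegative multiple of a unit vector $x_j$. Minimizing over the multiple gives
$$\|\mathbf Y-\widehat{\mathbf Y}_j\|^2\ge\|\Delta\|^2-\langle x_j,\Delta\rangle_+^2 .$$
By the Chernoff and union bounds, $\max_j\langle x_j,\Delta\rangle_+^2$ exceeds $t$ with conditional probability at most $\min\{1,Ne^{-t/(2\sigma^2)}\}$. Its conditional mean is therefore at most $2\sigma^2(1+\ln N)$.

It remains to average $\kappa$. The choice of shells gives $\mathbb EB_m=(r/M)I$, and independence gives
$$\sum_m\mathbb E\|B_m-\mathbb EB_m\|_F^2\le r\,\mathbb E\|z_1\|^4=rd(d+2)\le3rd^2 .$$
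Thus $\mathbb E\kappa\le r/M+d\sqrt{3r}$, which proves the bound. $\blacksquare$

### 5.2 The Optimal Trade-off for Separated Records

**Theorem 5 (Exact trade-off).** Under Assumption 1 with separated records,
$$\boxed{\ \Pi(\delta)=\min\{\operatorname{Var}(Y),\ \delta+H(\delta)\}\quad\text{for every }\delta\ge0.\ }$$
For each $N\ge2$, we have $\Pi_N(\delta)=\operatorname{Var}(Y)$ if and only if $\delta\ge\delta^*$.

*Proof.* Consider Sever with $v(U)\le\delta\le v(W)$ and $d\ge1$. By Proposition 3, the provider's decoders are independent of the key. Apply each decoder to $n$ independent fresh records, and stack the targets and reconstructions. Since the minimum is concave, the attack's error is at least $\frac1n\mathbb E\min_j\|\mathbf Y-\widehat{\mathbf Y}_j\|^2$.

Use Lemma 4 with $r=n$ and $\Lambda=\|\Sigma\|$, and let $n\to\infty$. Every $N$-list attack has error at least
$$\delta+v(W^\perp)-\frac{6\|\Sigma\|(1+\ln N)}{dM}.\tag{3}$$
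The last term vanishes as $M\to\infty$. If $d=0$, the scheme has no key, and Proposition 3 gives the bound without that term. If $\delta>v(W)$, run the scheme at cost $v(W)$, where the first two terms sum to $\operatorname{Var}(Y)$.

Maximizing over cuts gives $\Pi_N(\delta)\ge\min\{\operatorname{Var}(Y),\delta+H(\delta)\}$ for every $N$. Theorem 2(a) and the zero decoder give the reverse inequality as $N\to\infty$.

A complete cut has $W=U$, so it yields full privacy whenever $v(U)\le\delta$. Theorem 2(b) excludes full privacy below $\delta^*$. $\blacksquare$

Between the finitely many jumps of $H$, and until full privacy, extra decoding error hurts the provider exactly as much as the owner. The key gains value only when the owner can afford a better cut. By (3), even a single rotation comes within $6\|\Sigma\|(1+\ln N)/d$ of $\Pi(\delta)$.

### 5.3 The Threshold for Overlapping Windows

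When windows overlap, Proposition 3 fails because records share samples. For an autoregression, however, a cheapest complete cut leaves a window of a single white sequence. The owner can scramble that sequence consistently across records.

**Theorem 6 (Threshold at every stride).** Let $y$ be a stationary Gaussian autoregression of order $p<T$ with distinct nonzero poles $\theta_i$. Take windows at any stride $s\ge1$ for which the $\theta_i^s$ satisfy Assumption 1(b). For every $N\ge2$,
$$\Pi_N(\delta)=\operatorname{Var}(Y)\iff\delta\ge\delta^*.$$
The threshold $\delta^*$ does not depend on $s$.

*Proof.* Necessity is Theorem 2(b), and the vectors in (1) do not depend on $s$.

For sufficiency, take a cheapest complete cut. We may assume that conjugate modes are cut on the same side, since this can only shrink $U$. Put $\zeta_i=\theta_i$ if mode $i$ is cut with $b_i$, and $\zeta_i=1/\theta_i$ otherwise. Define a real polynomial and a filtered series by
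$$A(x)=c\prod_i(x-\zeta_i)=\sum_{j=0}^p\alpha_jx^j,\qquad\eta_u=\sum_{j=0}^p\alpha_jy_{u+j}.$$

On $|x|=1$, the spectral density of $y$ is proportional to $\prod_i|x-\theta_i|^{-2}$. There we also have $|x-1/\theta|=|x-\bar\theta|/|\theta|$. The inverted poles are closed under conjugation, so $\eta$ has constant spectral density. Choose $c$ so that the $\eta_u$ are i.i.d. $\mathcal N(0,1)$.

For $0\le j<T-p$, let $\alpha^{(j)}\in\mathbb R^T$ be the coefficient vector of $x^jA(x)$. Then $\eta_{st+j}=x_j^\top V_t$ with $x_j=\Sigma^{1/2}\alpha^{(j)}$. These vectors are orthonormal, and
$$x_j^\top\Sigma^{-1/2}q(\zeta_i)=\zeta_i^jA(\zeta_i)=0 .$$
The $\zeta_i$ are distinct and closed under conjugation, so the Vandermonde determinant gives $\dim U=p$. The $x_j$ therefore form a basis of $U^\perp$.

The owner releases the $T-p$ values $Q_{m(\eta_{st+j})}\eta_{st+j}$, using the same shell key with $d=1$ at every position. It decodes $\Sigma^{1/2}P_{U^\perp}V_t$, at cost $v(U)=\delta^*$.

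The scrambled sequence is i.i.d. standard Gaussian under every key, so the provider's decoders are independent of the key. The argument for (3), now with $r=n(T-p)$ and no open part, gives error at least
$$\operatorname{Var}(Y)-6\|\Sigma\|\,T(1+\ln N)/M .$$
Let $M\to\infty$. $\blacksquare$

At cost $\delta^*$, both constructions also resist attacks that reconstruct all $n$ observed records jointly. Apply Lemma 4 to those records with $\Lambda=\sum_{\ell\in\mathbb Z}\|\mathbb E[Y_0Y_\ell^\top]\|$ and $r\le nT$. For a fixed target law, the error per record is at least $\operatorname{Var}(Y)-O\big((M^{-1}+n^{-1/2})(1+\ln N)\big)$.

### 5.4 Decoding Cost

The filter in Theorem 6 gives a formula for the threshold. Expand $1/A(x)=\sum_{n\in\mathbb Z}\psi_nx^{-n}$ on the unit circle, so that $y_j=\sum_n\psi_n\eta_{j-n}$. The owner misses a term exactly when $j-n\notin[0,T-p-1]$. Counting such $j\in[0,T-1]$ yields
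$$\delta^*=\min_A\sum_{n\in\mathbb Z}\psi_n^2\,\min\{T,\ p+\operatorname{dist}(n,[0,p])\}.\tag{4}$$
The minimum runs over the at most $2^p$ real whitening filters obtained by inverting poles. For a unit-variance series, $\sum_n\psi_n^2=1$, so $\delta^*\ge p$. Radius removal costs less than $1/2$ on this scale.

## 6 Worked Examples

All values below are computed from the formulas, for series of unit variance.

**One pole.** Take a first-order autoregression with pole $\theta$ and stride $T\ge2$. Rescale $a,b$ to unit vectors so that $a^\top V$ and $b^\top V$ are the last and first samples of the window. Either endpoint explains variance $\delta^*$, and the two together explain $L$, where
$$\delta^*=\frac{1-\theta^{2T}}{1-\theta^2},\qquad L=\frac{2(\delta^*-T\theta^{2T-2})}{1-\theta^{2T-2}}.$$
Theorem 5 gives $\Pi(\delta)=T-L+\delta$ for $\delta<\delta^*$, and $\Pi(\delta)=T$ afterwards. For $T=32$ and $\theta=0.95$:

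| Decoding cost | Optimal long-list error, out of 32 |
|---|---|
| $0$ | $14.18$ |
| $0.496$ (Decoy's cost) | $14.67$ |
| just below $\delta^*\approx9.87$ | $24.05$ |
| $\delta^*$ | $32$ |

**Attacking Decoy.** In this example, ideal Decoy releases $Z=QV/\|V\|$, and one singular value decomposition suffices. Let $g$ be the last sample of a window and $g'$ the first sample of the next. Given these two values, all remaining whitened coordinates are independent standard Gaussians. Hence
$$\mathbb E[Z_0Z_1^\top]=\mathbb E[\phi(g)\phi(g')]\,(Qa)(Qb)^\top,\qquad\phi(x)=\mathbb E\frac{x}{\sqrt{x^2+\chi^2_{T-1}}}.$$
Since $\phi$ is odd and nonzero, Mehler's formula shows that the scalar has the sign of $\theta$. The provider thus obtains $(Qa,Qb)$ up to one common sign.

Here $\mu=\bar rQ^\top Z$ with $\bar r=\mathbb E\|V\|$. The provider can therefore list $\pm\Sigma^{1/2}P_W\mu$ for $W=\operatorname{span}(a,b)$. Its error is $T-L\bar r^2/T\approx14.45$. This is consistent with [1], whose single-guess bound is met by the remaining sign.

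**Two poles.** For poles $0.9$ and $0.8$, let $T\to\infty$ in (4). The usual one-step prediction residuals have $\psi_{2+j}\propto0.9^{j+1}-0.8^{j+1}$ for $j\ge0$, and cost $11.03$. Inverting the second pole gives $\psi_{1+j}\propto0.9^j$ and $\psi_{1-j}\propto0.8^j$, and costs $5.03$. The other two filters are time reversals of these. Sending ordinary prediction residuals thus costs more than twice the optimum.

**Many poles.** For disjoint windows satisfying Assumption 1, the $2p$ numbers $\theta_i^{\pm1}$ are distinct. Any $T$ or fewer of the vectors in (1) are therefore independent. Consequently, $\Pi(0)>0$ exactly when $T>2p$. If $p\ge T$, every cut has $W=\mathbb R^T$, so $\Pi(\delta)=\min\{\delta,\operatorname{Var}(Y)\}$. Against long lists, no keyed encoder then beats adding noise without a key.

## 7 Conclusion

For separated Gaussian records with finitely many non-resonant modes, the best reconstruction error that a keyed encoder can enforce against long lists is $\min\{\operatorname{Var}(Y),\delta+H(\delta)\}$. Full privacy against even two guesses requires erasing one end of every mode. For non-resonant autoregressions of order below the window length, that same cost suffices under overlap.

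The general attack has no sample or running-time bound, and weak modes may need very many records to detect. We measure utility by decoding cost only. For $M>1$, Sever is discontinuous across shells, and we make no claim about how easily its outputs can be learned. Resonant modes, non-Gaussian targets, and the exact curve below $\delta^*$ for overlapping windows remain open.

## Appendix A: Exponential Moment of a Random Rotation

We prove the inequality used in Lemma 4 by the Gaussian comparison method of Marcus and Pisier [17].

Let $\Gamma$ be a $d\times d$ matrix of independent standard Gaussians, with polar decomposition $\Gamma=QB$. By orthogonal invariance, $Q$ is uniform on $O(d)$ and independent of $B$, and $\mathbb EB=cI$ for some $c>0$. Hence $\mathbb E[\Gamma\mid Q]=cQ$.

The Gaussian moments are $\mathbb E\operatorname{tr}B^2=d^2$ and $\mathbb E\operatorname{tr}B^4=d^2(2d+1)$. Hölder's inequality gives
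$$(cd)^2=(\mathbb E\operatorname{tr}B)^2\ge\frac{(\mathbb E\operatorname{tr}B^2)^3}{\mathbb E\operatorname{tr}B^4}=\frac{d^4}{2d+1},$$
so $c^2\ge d/3$. For any real $d\times d$ matrix $A$, Jensen's inequality now yields
$$\mathbb Ee^{\langle Q,A\rangle}\le\mathbb Ee^{\langle\Gamma,A\rangle/c}=e^{\|A\|_F^2/(2c^2)}\le e^{3\|A\|_F^2/(2d)}.\qquad\blacksquare$$
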